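# Short Proofs of Polar Duality for Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Williamson (2014) derived proper losses from convex sets and obtained two duality results. The concave polar of a set induces the inverse loss, and the direct and inverse sums of two sets have explicit support functions and are exchanged by polarity. We give short proofs of both. The first is the equality case of one inequality and needs neither convexity nor a separation theorem. The second follows from writing the closed inverse sum as a level set of two gauges. This replaces a minimax theorem by separation in the plane and avoids recession cones altogether. We also determine exactly which planar sets can parameterise the sums.

**Keywords:** proper losses, inverse losses, support functions, gauges, polars, direct and inverse addition.

## 1. Introduction

A proper loss is the superdifferential of the support function of a convex set, so operations on sets become operations on losses. Williamson (2014) develops this viewpoint and reaches two principal results. One identifies the inverse of a loss (his Proposition 3 and Corollary 4). The other, which has the longer proof, is a calculus for binary operations (his Propositions 9 and 10). Since he does not single out either as the main theorem, we prove both.

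The result on inverses goes back to Barbara and Crouzeix (1994). Related statements appear in Cranko et al. (2019, Theorem 3.17) and Schneider (2024, Lemma 6). Our argument for it follows the familiar treatment of equality in the Fenchel–Young inequality, and what it adds is economy.

The calculus generalises Seeger (1990). The direct sum is an instance of $M$-addition (Gardner et al., 2013), and we keep the usual one-line computation of its support function. Our simplification concerns the two harder identities, which involve the inverse sum. It builds on two ideas known in the special case of the $l_\infty$ ball. Penot and Zălinescu (2000) study inverse addition through gauges. Friedlander et al. (2019, Lemma 3.3) find the polar of a max-convolution by maximising over its two arguments separately, as one does for the dual of a direct sum of normed spaces.

Williamson and Cranko (2023) correct and considerably extend the 2014 paper, with a duality theory for $M$-sums of both norms and anti-norms. We therefore claim no novelty for the identities themselves. Our step-by-step comparison, summarised in Figure 1, is with the 2014 proofs. We have not made such a comparison with the proofs in the 2023 paper.

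| Result | Williamson (2014) uses | We use |
|---|---|---|
| Inverse loss | A description of the superdifferential of a gauge, upper semicontinuity, bipolarity | A nonnegative function with a zero is minimised exactly at its zeros |
| Support function of an inverse sum | Conjugation twice, Sion's minimax theorem, recession functions, infimal convolution, a closure result whose proof is omitted | Proposition 5 and separation in $\mathbb{R}^2$ |
| Polar of a direct sum | Seeger's formula for the polar of a Minkowski sum, a three-part split of the weights, an exchange of union and intersection | Proposition 5 |

*Figure 1: What the proofs require beyond the basic facts (F1)–(F3) below.*

Sections 2 and 3 fix notation and state the three textbook facts we rely on. Section 4 treats inverse losses, §5 treats binary operations, and §6 concludes. Appendix A states the concave form of the calculus. All proofs not given in the text are in Appendix B.

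## 2. Preliminaries

Let $\mathbb{R}_+:=[0,\infty)$. Inequalities between vectors are componentwise, and a vector is *positive* if all its coordinates are strictly positive. We use the conventions $0K=\{0\}$, $0\cdot\infty=0$, $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. The closure $\operatorname{cl}h$ of a convex (resp. concave) function is its lower (resp. upper) semicontinuous hull.

The convex and concave *support functions* of a nonempty set $K\subseteq\mathbb{R}^n$ are

$$\sigma_K(x):=\sup_{z\in K}\langle x,z\rangle,\qquad \hat\sigma_K(x):=\inf_{z\in K}\langle x,z\rangle .$$

If $f\colon\mathbb{R}^n\to[-\infty,\infty)$ is finite at $s$, its *superdifferential* there is

$$\hat\partial f(s):=\{v\colon s\text{ minimises }\langle\cdot,v\rangle-f\}.$$

We need the following two facts (Rockafellar, 1970, Theorem 13.1 and Corollary 13.2.1). Their concave versions follow by a change of sign.

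**(F1)** If $K$ is nonempty, closed and convex, then $z\in K$ if and only if $\langle z,\cdot\rangle\le\sigma_K$.

**(F2)** If $h\colon\mathbb{R}^n\to(-\infty,\infty]$ is convex and positively 1-homogeneous with $h(0)=0$, then $\operatorname{cl}h=\sigma_D$, where $D=\{z\colon\langle z,\cdot\rangle\le h\}$.

## 3. Gauges and Polars

The convex and concave *gauges* and *polars* are

$$\gamma_K(x):=\inf\{\mu\ge0\colon x\in\mu K\},\qquad K^\circ:=\{\sigma_K\le1\},$$

$$\hat\gamma_S(x):=\sup\{\mu\ge0\colon x\in\mu S\},\qquad S^\diamond:=\{\hat\sigma_S\ge1\}.$$

A set is of *negative type* if it is closed, convex and contains the origin. This is the wider of the two senses in which Williamson uses the term. Our third fact is the bipolar theorem (Rockafellar, 1970, Theorem 14.5).

**(F3)** If $K$ is of negative type, then so is $K^\circ$, and $K^{\circ\circ}=K$ and $\gamma_K=\sigma_{K^\circ}$.

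In particular, $\gamma_K$ is lower semicontinuous and $\{\gamma_K\le\mu\}=\mu K$ for $\mu>0$.

A nonempty closed convex set $S\subseteq\mathbb{R}^n_+\setminus\{0\}$ is of *positive type* if $S+\mathbb{R}^n_+=S$. For such a set, $\hat\sigma_S=-\infty$ off $\mathbb{R}^n_+$. On $\mathbb{R}^n_+$ it is finite, nonnegative and nondecreasing, and it is strictly positive at positive vectors. Hence $S^\diamond$ is also of positive type.

**Definition 1** *Functions $f,g\colon\mathbb{R}^n\to[-\infty,\infty)$ form a* Hölder pair *if $f(0)=g(0)=0$ and*

$$f(y)\,g(z)\le\langle y,z\rangle\quad\text{whenever } f(y) \text{ and } g(z) \text{ are finite.}\tag{1}$$

Two examples come straight from the definitions.

- **Gauges.** If $S$ and $S^\diamond$ are nonempty, then $(\hat\gamma_{S^\diamond},\hat\gamma_S)$ is a Hölder pair. Indeed, $y\in\nu S^\diamond$ and $z\in\mu S$ imply $\nu\mu\le\langle y,z\rangle$. Taking $\nu=1$ or $\mu=1$ shows that both gauges are less than $\infty$ and vanish at $0$. Taking suprema gives (1).
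- **Support functions.** If $S$ is of positive type, then $(\hat\sigma_S,\hat\sigma_{S^\diamond})$ is a Hölder pair. For $y,z\ge0$, inequality (1) is trivial when $\hat\sigma_S(y)=0$. Otherwise it holds because $y/\hat\sigma_S(y)\in S^\diamond$.

## 4. Inverse Losses

**Proposition 2** *Suppose $(f,g)$ is a Hölder pair, $f(s)>0$ and $g(d)>0$. Then*

$$\frac{d}{g(d)}\in\hat\partial f(s)\iff\frac{s}{f(s)}\in\hat\partial g(d)\iff\langle s,d\rangle=f(s)\,g(d).\tag{2}$$

**Proof** The function $G:=\langle\cdot,d\rangle/g(d)-f$ is nonnegative by (1), and $G(0)=0$. So $s$ minimises $G$ if and only if $G(s)=0$. Thus the first condition is equivalent to the third, and by symmetry so is the second. ■

For the pair of gauges, this is Williamson's Proposition 3, now for a set that need not be convex or closed. The positivity assumptions say only that the quotients in (2) are defined.

The loss induced by $S$ is the set-valued map $\ell_S:=\hat\partial\hat\sigma_S$. The pair of support functions gives Williamson's Corollary 4, with the scaling made explicit.

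**Corollary 3** *Suppose $S$ is of positive type, and put $f=\hat\sigma_S$ and $g=\hat\sigma_{S^\diamond}$. If $f(s)>0$ and $g(d)>0$, then*

$$\frac{d}{g(d)}\in\ell_S(s)\iff\frac{s}{f(s)}\in\ell_{S^\diamond}(d).\tag{3}$$

*Moreover, $\ell_S$ maps $\{f>0\}$ into $\{g=1\}$, and $\ell_{S^\diamond}$ maps $\{g>0\}$ into $\{f=1\}$. Thus $\ell_S$ and $\ell_{S^\diamond}$ are mutually inverse set-valued maps between $\{f=1\}$ and $\{g=1\}$.*

Both of Williamson's uses of the inverse loss follow. First, if $d\in S$ and $s\in\ell_{S^\diamond}(d)$, then $g(d)\ge1$, so $\ell_S(s)$ contains the vector $d/g(d)\le d$. This is the property required of a substitution function.

Second, if $f(s)>0$ and $x\in\ell_S(s)$, then $\ell_{S^\diamond}(x)$ is nonempty and each of its elements $t$ satisfies $x\in\ell_S(t)$. Where the loss is single-valued, this reads $\ell_S\circ\ell_{S^\diamond}\circ\ell_S=\ell_S$.

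## 5. Binary Operations

Let $A,B\subseteq\mathbb{R}^n$ and $C\subseteq\mathbb{R}^2$ be of negative type, and put $M:=C^\circ\cap\mathbb{R}^2_+$. The *direct* and *inverse sums* of $A$ and $B$ are

$$A\oplus_C B:=\bigcup_{\lambda\in M}(\lambda_1A+\lambda_2B),\qquad A\,\square_C\,B:=\bigcup_{\lambda\in M}(\lambda_1A\cap\lambda_2B).$$

For functions $f,g\colon\mathbb{R}^n\to[0,\infty]$ they are

$$(f\oplus_C g)(w):=\gamma_C\big(f(w),g(w)\big),\qquad(f\,\square_C\,g)(w):=\inf_{x+y=w}\gamma_C\big(f(x),g(y)\big),$$

where $\gamma_C$ is $\infty$ if either argument is. The set operations see only $M$, whereas the function operations see $\gamma_C$, so the two must be compatible.

**Definition 4** *The set $C$ is* regular *if $M$ is bounded, $M$ contains a positive vector, and $\gamma_C=\sigma_M$ on $\mathbb{R}^2_+$.*

Proposition 7 will show that this assumption loses nothing. The key to the calculus is that membership of a closed inverse sum can be tested in the plane.

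**Proposition 5** *Suppose $A,B$ are of negative type and $\Lambda\subseteq\mathbb{R}^2_+$ is compact, convex and contains a positive vector. Then*

$$\operatorname{cl}\bigcup_{\lambda\in\Lambda}(\lambda_1A\cap\lambda_2B)=\big\{z\colon(\gamma_A(z),\gamma_B(z))\in\Lambda-\mathbb{R}^2_+\big\}.\tag{4}$$

The next three identities are equations (17)–(19) of Williamson (2014).

**Proposition 6** *Suppose $A,B$ are of negative type and $C$ is regular. Then*

$$\sigma_{A\oplus_C B}=\sigma_A\oplus_C\sigma_B,\tag{5}$$

$$\sigma_{A\,\square_C\,B}=\operatorname{cl}(\sigma_A\,\square_C\,\sigma_B),\tag{6}$$

$$(A\oplus_C B)^\circ=\operatorname{cl}(A^\circ\,\square_{C^\circ}\,B^\circ).\tag{7}$$

We obtain (6) from (4) with $\Lambda=M$, and (7) from (4) with $\Lambda=C\cap\mathbb{R}^2_+$. The sets $A$ and $B$ may be unbounded and may have empty interior.

Williamson's formal definition of negative type, in his §2, requires $C$ to have the origin in its interior and recession cone $-\mathbb{R}^2_+$. His examples are the $l_p$ balls. Both kinds of set are covered, and no condition weaker than regularity would do.

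**Proposition 7** *Let $C\subseteq\mathbb{R}^2$ be of negative type.*

1. *If $0\in\operatorname{int}C$ and $C$ has recession cone $-\mathbb{R}^2_+$, then $C$ is regular. So is the $l_p$ unit ball for $1\le p\le\infty$, and so is its intersection with $\mathbb{R}^2_+$.*
2. *If (5) and (7) hold for all $A,B\subseteq\mathbb{R}^n$ of negative type, then $C$ is regular.*

For example, the segment from $0$ to $(1,1)$ is not regular, since $\gamma_C(1,0)=\infty$ while $\sigma_M(1,0)=1$. It is therefore not enough for $C$ to be closed, convex and contain the origin.

## 6. Conclusions

The inversion of a loss is the equality case of (1), and the two identities for inverse sums are applications of (4). Zero weights and unbounded sets, which otherwise call for recession cones and separate cases, are handled once by a small perturbation in the proof of (4). The proofs of Propositions 5, 6 and 8 do not depend on there being two summands, and they apply to $m$ summands with $\mathbb{R}^m$ in place of $\mathbb{R}^2$.

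## Appendix A. Sets of Positive Type

Williamson's Proposition 10 is printed with the hypothesis "positive type", although its formula and proof use convex polars. Read literally it fails: $M=\{0\}$, so the left side of (7) is $\mathbb{R}^n$, while the right side lies in $-\mathbb{R}^n_+$. Changing the hypothesis to negative type gives (7). Keeping the hypothesis and using concave polars gives (10) below, so both readings are covered.

For $C$ of positive type, define $\hat\oplus_C$ and $\hat\square_C$ on sets as in §5, but with $M:=C^\diamond$. The function $\hat\sigma_M$ now plays the part of the gauge of $C$.

**Proposition 8** *Suppose $A,B\subseteq\mathbb{R}^n_+$ and $C\subseteq\mathbb{R}^2_+$ are of positive type. For $x,y\ge0$ put $\Psi(x,y):=\hat\sigma_M(\hat\sigma_A(x),\hat\sigma_B(y))$, and let $h(w):=\sup\{\Psi(x,y)\colon x,y\ge0,\ x+y=w\}$. Then*

$$\hat\sigma_{A\,\hat\oplus_C\,B}(x)=\Psi(x,x)\quad\text{for }x\ge0,\tag{8}$$

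$$\hat\sigma_{A\,\hat\square_C\,B}=\operatorname{cl}h,\tag{9}$$

$$(A\,\hat\oplus_C\,B)^\diamond=\operatorname{cl}(A^\diamond\,\hat\square_{C^\diamond}\,B^\diamond).\tag{10}$$

## Appendix B. Proofs

**Proof (Corollary 3)** Equivalence (3) is (2) for the pair of support functions. Now let $g(d)>0$ and $s\in\ell_{S^\diamond}(d)$. The 1-homogeneous function $\langle s,\cdot\rangle-g$ has a finite minimum at $d$, and scaling $d$ shows that this minimum is $0$. Hence $\langle s,d\rangle=g(d)$, and $\langle s,z\rangle\ge g(z)\ge1$ for all $z\in S$. The latter gives $f(s)\ge1$, and then (1) gives $f(s)=1$. The claim about $\ell_S$ follows on exchanging $(f,S)$ with $(g,S^\diamond)$. ■

*Remark.* Corollary 3 remains true if losses may be negative, and indeed whenever $S$ and $S^\diamond$ are nonempty. Inequality (1) still holds when both factors are positive, so the function $G$ of Proposition 2 is nonnegative on $\{f>0\}$. The only step to recheck is that $G(s)=0$ implies $G\ge0$. If $G(y)<0$, superadditivity of $f$ gives $G(s+\varepsilon y)<0$ and $f(s+\varepsilon y)>0$ for small $\varepsilon>0$, a contradiction.

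**Proof (Proposition 5)** The right side of (4) contains the union. It is closed because $\Lambda$ is compact and the gauges are lower semicontinuous.

Conversely, suppose $(\gamma_A(z),\gamma_B(z))\le\lambda\in\Lambda$. Fix a positive $\lambda^*\in\Lambda$. For $0<\theta<1$, the vector $\mu:=\theta\lambda+(1-\theta)\lambda^*\in\Lambda$ is positive and satisfies $(\gamma_A(\theta z),\gamma_B(\theta z))\le\mu$. Hence $\theta z\in\mu_1A\cap\mu_2B$. Let $\theta\to1$. ■

**Proof (Proposition 6)** By regularity,

$$\Phi(x,y):=\gamma_C\big(\sigma_A(x),\sigma_B(y)\big)=\sup_{\lambda\in M}\big(\lambda_1\sigma_A(x)+\lambda_2\sigma_B(y)\big).\tag{11}$$

This includes infinite values, because $M$ contains a positive vector.

*Identity (5).* The support function of $\lambda_1A+\lambda_2B$ is $\lambda_1\sigma_A+\lambda_2\sigma_B$. Take the supremum over $\lambda\in M$ and use (11).

*Identity (7).* Let $N:=C\cap\mathbb{R}^2_+=\{\beta\ge0\colon\sigma_M(\beta)\le1\}$. This closed convex set is bounded because $M$ contains a positive vector, and it contains a positive vector because $M$ is bounded. By (5) and the monotonicity of $\sigma_M$,

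$$(A\oplus_C B)^\circ=\big\{x\colon(\sigma_A(x),\sigma_B(x))\in N-\mathbb{R}^2_+\big\}.$$

By (F3), $\sigma_A=\gamma_{A^\circ}$, $\sigma_B=\gamma_{B^\circ}$ and $N=C^{\circ\circ}\cap\mathbb{R}^2_+$. So (4) identifies this set with $\operatorname{cl}(A^\circ\,\square_{C^\circ}\,B^\circ)$.

*Identity (6).* By (11), $\Phi$ is nonnegative, convex and 1-homogeneous, and it vanishes at the origin. Taking the infimum over $x+y=w$ preserves these properties. Thus (F2) gives $\operatorname{cl}(\sigma_A\,\square_C\,\sigma_B)=\sigma_D$, where

$$D=\{z\colon\langle z,x\rangle+\langle z,y\rangle\le\Phi(x,y)\ \text{ for all }x,y\}.$$

By (11), $D$ contains $\lambda_1A\cap\lambda_2B$ for every $\lambda\in M$. Since a set and its closure have the same support function, it remains to show that $D\subseteq\operatorname{cl}(A\,\square_C\,B)$.

Let $z\in D$ and $\beta\in\mathbb{R}^2_+$. For $u\in A^\circ$ and $v\in B^\circ$,

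$$\beta_1\langle z,u\rangle+\beta_2\langle z,v\rangle\le\Phi(\beta_1u,\beta_2v)\le\sigma_M(\beta).$$

Taking suprema over $u$ and $v$ and using (F3) gives

$$\beta_1\gamma_A(z)+\beta_2\gamma_B(z)\le\sigma_M(\beta).$$

In particular, both gauges are finite at $z$. The closed convex set $M-\mathbb{R}^2_+$ has support function $\sigma_M$ on $\mathbb{R}^2_+$ and $\infty$ elsewhere, so by (F1) it contains $(\gamma_A(z),\gamma_B(z))$. Now apply (4). ■

**Proof (Proposition 7)** Note first that a convex subset of $\mathbb{R}^2_+$ with no positive vector lies in a coordinate axis.

*Part 1.* The recession cone forces $C^\circ\subseteq\mathbb{R}^2_+$, so $M=C^\circ$ and $\gamma_C=\sigma_M$. The set $M$ is bounded because $0\in\operatorname{int}C$. If $M$ lay in one axis, then $C=M^\circ$ would recede in both directions along the other, which is excluded.

For the $l_p$ ball or its nonnegative part, $M$ is the nonnegative part of the $l_q$ ball, where $1/p+1/q=1$. Hence $\gamma_C=\|\cdot\|_p=\sigma_M$ on $\mathbb{R}^2_+$.

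*Part 2.* Fix a unit vector $e$ and $t\in\mathbb{R}^2_+$. Evaluating (5) at $e$ for the segments $A=[0,t_1e]$ and $B=[0,t_2e]$ gives $\sigma_M(t)=\gamma_C(t)$.

Suppose $M$ has no positive vector, say $\lambda_1=0$ throughout $M$. For $A=\mathbb{R}^n$ and $B=\{0\}$, identity (7) becomes $\mathbb{R}^n=\{0\}$, which is false.

Suppose instead that $M$ is unbounded. Then $\gamma_C=\sigma_M=\infty$ at every positive vector, so $C$ contains none, and the right side of (7) is always $\{0\}$. For $A=B=\{0\}$ the left side is $\mathbb{R}^n$, again a contradiction. ■

**Proof (Proposition 8)** Let $S$ be of positive type. Clearly $S\subseteq S^{\diamond\diamond}$. If $z\in S^{\diamond\diamond}$, then (1) gives $\langle z,\cdot\rangle\ge\hat\sigma_S$, so $z\in S$ by (F1). Thus $S^{\diamond\diamond}=S$, and $\{\hat\sigma_{S^\diamond}\ge\mu\}=\mu S$ for $\mu>0$.

Write $r(z):=(\hat\sigma_{A^\diamond}(z),\hat\sigma_{B^\diamond}(z))$. The counterpart of (4) is

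$$\operatorname{cl}(A\,\hat\square_C\,B)=\{z\ge0\colon r(z)\in M\}.\tag{12}$$

The right side contains $A\,\hat\square_C\,B$ because $M+\mathbb{R}^2_+=M$. By (F1) it is defined by the inequalities $\langle\beta,r(z)\rangle\ge\hat\sigma_M(\beta)$ for $\beta\ge0$, so it is closed by upper semicontinuity. Conversely, let $z$ belong to it and put $z_\varepsilon:=z+\varepsilon(1,\dots,1)$ for $\varepsilon>0$. Then $\mu:=r(z_\varepsilon)\ge r(z)$ is a positive vector in $M$, and $z_\varepsilon\in\mu_1A\cap\mu_2B$. Letting $\varepsilon\to0$ proves (12).

*Identity (8).* Take the infimum of $\lambda_1\hat\sigma_A(x)+\lambda_2\hat\sigma_B(x)$ over $\lambda\in M$.

*Identity (10).* Since $0\notin M$, the direct sum is stable under adding $\mathbb{R}^n_+$, so its concave polar lies in $\mathbb{R}^n_+$. By (8), that polar is

$$\{x\ge0\colon(\hat\sigma_A(x),\hat\sigma_B(x))\in C^{\diamond\diamond}\}.$$

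Apply (12) to $A^\diamond$, $B^\diamond$ and $C^\diamond$.

*Identity (9).* The function $h$ is concave and 1-homogeneous. It satisfies $0\le h(w)\le\Psi(w,w)$ for $w\ge0$ and is $-\infty$ elsewhere. By (F2), $\operatorname{cl}h=\hat\sigma_D$, where

$$D=\{z\colon\langle z,x\rangle+\langle z,y\rangle\ge\Psi(x,y)\ \text{ for all }x,y\ge0\}.$$

The definition of $\Psi$ gives $A\,\hat\square_C\,B\subseteq D\subseteq\mathbb{R}^n_+$. For $z\in D$ and $\beta\ge0$, take $x=\beta_1u$ and $y=\beta_2v$ with $u\in A^\diamond$ and $v\in B^\diamond$, so that $\Psi(x,y)\ge\hat\sigma_M(\beta)$. Taking infima over $u$ and $v$ gives $\langle\beta,r(z)\rangle\ge\hat\sigma_M(\beta)$. Hence $r(z)\in M$ by (F1), and $z\in\operatorname{cl}(A\,\hat\square_C\,B)$ by (12). So $D$ and $A\,\hat\square_C\,B$ have the same concave support function. ■
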